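# Capacity of a Large Array of Multistate Signal Transduction Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ copies of a finite-state Markov receptor, fully observed in continuous time and driven by a common two-level input that may switch arbitrarily fast. For every strongly connected state graph with positive rates, we find the capacity without feedback up to an error that is bounded in $N$. The limiting capacity per receptor is the value of a periodic control problem for the master equation. Feedback does not increase it, and it can exceed the iid rate by any factor. Under a strict optimality condition on steady inputs, which holds for all sufficiently weak signals, we find the capacity up to an error that tends to zero: it is $N$ times the iid rate plus an explicit water-filling integral. Under the same condition we find the limiting gain from feedback.

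## I. Introduction

A cell senses its neighbours through thousands of receptor proteins, each moving at random among several conformations, at rates set by the surrounding signal. How much information can such an array carry? Eckford and Thomas [1] modelled a receptor as a Markov chain with input-dependent rates. For a two-state receptor in discrete time, they proved that iid inputs achieve capacity and that feedback does not help. They set as a goal a continuous-time capacity formula for general state graphs, in the spirit of Kabanov's formula for the Poisson channel [2]. The problem is posed again in [3].

Later work follows two lines. The first computes the feedback capacity [4] and looks for a feedback-free input that attains it. This succeeds for arrays of two-state binding receptors [5], for receptors with one sensitive transition [6], and for certain other channels whose state is the previous output [7], [8]. It cannot succeed when feedback helps. The second line evaluates particular inputs on general receptors: iid inputs in [6], and white Gaussian inputs under a linear noise approximation in [9]. It gives no converse.

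We treat general receptors in the regime of many copies. Theorem 1 gives the capacity of $N$ copies as $N\Gamma+O(1)$, where $\Gamma$ is determined by the master equation of one receptor. Theorem 2 identifies the limit of the $O(1)$ term, with and without feedback, when a gain-to-cost ratio $\theta$ is less than one. These results cover receptors whose capacity lies strictly between the iid rate and the feedback capacity. To our knowledge, no capacity formula was available for such receptors, even asymptotically. We do not determine the capacity of a single general receptor, or the limit of the remainder when $\theta\ge1$.

Several tools are borrowed. Fast switching is the classical signalling method for the Poisson channel [2], [10]. With feedback, our problem is one of mean-field control, for which deterministic limits [11] and linear-quadratic fluctuations [12] have been studied. We solve the quadratic problem by spectral factorization, as in [13]. Our frequency response $\gamma$ is a form of the $\pi$-test of periodic control [14], and the benefit of pulses to desensitizing receptors was studied, for a different objective, in [15]. The main new steps are the two converses without feedback.

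## II. Models

*Notation.* Distributions over states are row vectors, functions of the state are column vectors, and $\mathbf 1$ is the all-ones column. Logarithms are natural, $\phi(q)=q\ln q$, and $s_+=\max(s,0)$. The letter $K$ denotes a positive constant that depends only on the receptor and may change from line to line. Convolution is written $*$, signals on $[0,T]$ are extended by zero, and $\tilde f(s)=\int_0^\infty e^{-st}f(t)\,dt$.

### A. Physical model

A receptor moves on a finite, strongly connected directed graph. The input is scaled so that its low level is $0$ and its high level is $1$. An edge $e=(j,k)$ has rate $q_e(x)=q_e(0)+b_ex$. Whenever $e$ and $j$ appear together, $j$ is the tail of $e$.

**Throughout, we assume that $q_e(0),q_e(1)>0$ for every edge, and that some edge is sensitive, meaning $b_e\ne0$.**

The state probabilities obey the master equation
$$\dot p_t=p_tQ(x_t),\qquad Q(x)=Q(0)+xB. \tag{1}$$
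For a two-level input the affine form is no restriction. Under mass action it also describes intermediate concentrations, so we allow $x\in[0,1]$. Our lower bounds use only the extreme levels, so all results hold for either alphabet.

Define the vector $\iota(x)$ by
$$\iota_j(x)=\sum_{e=(j,k)}\big[(1-x)\phi(q_e(0))+x\phi(q_e(1))-\phi(q_e(x))\big].$$
Each entry is concave and vanishes at $0$ and $1$. It is the information rate in state $j$ of a rapidly switching input with duty cycle $x$. Let $\nu(x)$ be the stationary distribution of $Q(x)$. The best rate of fast iid signalling to one receptor is (cf. [6])
$$C_{\rm iid}=\max_{0\le x\le1}\nu(x)\iota(x).$$
Fix a maximizer $m$, which lies in $(0,1)$, and write $Q=Q(m)$ and $\nu=\nu(m)$.

### B. Mathematical model

There are $N$ receptors, started independently from $\nu$ and independently of a message $W$. The output $Y_t$ is the row vector of the fractions of receptors in each state. Let $Y^T$ be its path on $[0,T]$ and $\mathcal F_t$ its filtration. The number $A^e_t$ of transitions along $e$ has intensity $NY_{t-}(j)q_e(X_t)$. Each such transition adds $\nabla_e/N$ to $Y$, where the row vector $\nabla_e$ has $-1$ at $j$, $+1$ at $k$, and zeros elsewhere.

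Without feedback, the input $X_t$ is a function of $(t,W)$. With feedback, it is predictable for $\sigma(W)\vee\mathcal F_t$. As in [2], capacity is defined through mutual information:
$$C_N=\limsup_{T\to\infty}\frac1T\sup I(W;Y^T),$$
where the supremum is over messages and inputs without feedback. Allowing feedback defines $C_N^{\rm fb}$.

Let $S$ be a function of $W$, possibly constant, and let $\hat X_t$ be a predictable version of $E[X_t\mid S,\mathcal F_{t-}]$. Given $S$ alone, the intensities are $NY_{t-}(j)q_e(\hat X_t)$. By the likelihood formula for point processes [16], the log-likelihood ratio of $Y^T$ given $W$ to $Y^T$ given $S$ is
$$\sum_e\int_0^T\Big(\ln\frac{q_e(X_t)}{q_e(\hat X_t)}\,dA^e_t-NY_t(j)\,b_e(X_t-\hat X_t)\,dt\Big).$$
Taking expectations,
$$I(W;Y^T\mid S)=NE\int_0^TY_t[\iota(\hat X_t)-\iota(X_t)]\,dt\le NE\int_0^TY_t\,\iota(\hat X_t)\,dt, \tag{2}$$
with equality for two-level inputs.

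## III. Capacity of the receptor array

A periodic measurable input $x_t\in[0,1]$ gives a unique periodic probability solution $p_t$ of (1). Write $\mathrm{av}$ for the average over a period, and put
$$\Gamma=\sup_{x\text{ periodic}}\mathrm{av}\,[\,p_t\,\iota(x_t)\,].$$

**Theorem 1.** *For every receptor as in Section II, there is a constant $K$ such that for all $N\ge1$,*
$$N\Gamma\le C_N\le N\Gamma+K,\qquad C_N\le C_N^{\rm fb}\le N\Gamma+K\sqrt N.$$

To describe the remainder, let $h$ solve $Qh=C_{\rm iid}\mathbf 1-\iota(m)$, and define
$$\psi=\iota'(m)+Bh,\qquad D(x)=\iota(m)+(x-m)\iota'(m)-\iota(x).$$
The entries of $D$ are convex and nonnegative, and
$$\iota(x)+Q(x)h=C_{\rm iid}\mathbf 1+G(x),\qquad G(x):=(x-m)\psi-D(x). \tag{3}$$
Since $\nu(x)G(x)=\nu(x)\iota(x)-C_{\rm iid}$ is maximal at $m$, we have $\nu\psi=0$. The two parts of $G$ are the gain and the cost of varying the duty cycle. Their largest ratio is
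$$\theta=\sup_{x\text{ periodic},\ x\not\equiv m}\frac{\mathrm{av}\,[(x_t-m)\,p_t\psi]}{\mathrm{av}\,[\,p_tD(x_t)]}.$$
By (3), $\Gamma=C_{\rm iid}$ if $\theta\le1$, and $\Gamma>C_{\rm iid}$ if $\theta>1$. Next, put
$$\kappa=\sum_e\frac{\nu_jb_e^2}{q_e(m)}=\nu D''(m),\qquad g(t)=\nu Be^{Qt}\psi,\qquad \gamma(\omega)=\frac2\kappa\,\mathrm{Re}\,\tilde g(i\omega).$$
The entries of $\nu B$ sum to zero, so $g$ decays exponentially. Thus $\gamma$ is even, rational and $O(\omega^{-2})$. Taking $x_t=m+\epsilon\cos\omega t$ with $\epsilon\to0$ shows that $\gamma(\omega)\le\theta$.

If $\theta<1$, there is therefore a unique real rational function $R$, with no zeros or poles in $\mathrm{Re}\,s\ge0$, such that $R(\infty)=1$ and $|R(i\omega)|^2=1-\gamma(\omega)$. Set $\chi=\kappa^{-1}R(-Q)^{-1}\psi$.

**Theorem 2.** *If $\theta<1$, then as $N\to\infty$,*
$$C_N=NC_{\rm iid}+\frac1{4\pi}\int_{-\infty}^\infty\Big[\ln\frac1{1-\gamma_+(\omega)}-\gamma_+(\omega)\Big]d\omega+o(1), \tag{4}$$
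$$C_N^{\rm fb}=NC_{\rm iid}+\frac\kappa2\sum_j\nu_j\chi_j^2+o(1). \tag{5}$$

The integrand in (4) equals $\max_{s\ge0}[\ln(1+\kappa s)-(1-\gamma)\kappa s]$. This is water-filling, with a price on power that depends on frequency. It is achieved by fast switching whose duty cycle carries a second, Gaussian signal of amplitude $N^{-1/2}$.

We first collect some estimates and prove Theorem 1. We then reduce Theorem 2 to a quadratic problem, and solve that problem without and with feedback. Consequences and examples close the section. Lemmas 1–3 and 7 are technical, and are proved in the Appendix.

### A. Preliminary estimates

**Lemma 1.** *Fix $N$, $T$ and $\epsilon>0$. Let $x_t=x_t(S,Y)$ be an input for a message $S$, left-continuous in $t$. There are a message $W$ and a two-level input, feedback-free if $x$ is, for which $I(W;Y^T)$ is at least*
$$I(S;Y^T)+NE\int_0^TY_t\,\iota(x_t)\,dt-\epsilon .$$
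*This expression is evaluated under the input $x$.*

Let $\mathcal U$ be the set of measurable maps $[0,T]\to[0,1]$. Let $\|\cdot\|_2$ be the norm of $L^2[0,T]$, and define the weaker norm $\|x\|_*=\|e^{-t}*x\|_2\le\|x\|_2$. Let $\Phi^x(s,t)$ be the transition matrix of (1), and put $p^x_t=\nu\Phi^x(0,t)$.

**Lemma 2.** *The entries of $p^x_t$ are at least some $\epsilon_0>0$ depending only on the receptor. For $x,y\in\mathcal U$ and row vectors $z$ with $z\mathbf 1=0$,*
$$|z\Phi^x(s,t)|\le Ke^{-(t-s)/K}|z|, \tag{6}$$
$$p^x_t-p^y_t=\int_0^t(x_s-y_s)\,p^x_sB\,\Phi^y(s,t)\,ds,\qquad \|p^x-p^y\|_2\le K\|x-y\|_*. \tag{7}$$

Define martingales for $\sigma(S)\vee\mathcal F_t$ by
$$dM^e_t=\frac{dA^e_t-NY_t(j)q_e(\hat X_t)\,dt}{\sqrt N},\qquad dL^e_t=\frac{\nu_j\,dM^e_t}{\max(Y_{t-}(j),\epsilon_0/2)}.$$
Define $\bar L^e$ in the same way as $L^e$, with $X$ in place of $\hat X$. It is a martingale for $\sigma(W)\vee\mathcal F_t$. Put $M=\sum_e\nabla_eM^e$, $\beta_e=\nu_jb_e$ and $J_e=\nu_jq_e(m)$. Note that $\sum_e\beta_e\nabla_e=\nu B$. The fluctuation $\eta=\sqrt N(Y-p^{\hat X})$ satisfies
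$$d\eta_t=\eta_tQ(\hat X_t)\,dt+dM_t. \tag{8}$$

**Lemma 3.** *With or without feedback, $E|\eta_t|^4\le K$, and*
$$dL^e_t-d\bar L^e_t=\sqrt N\beta_e(X_t-\hat X_t)\,dt+r^e_t\,dt,\qquad E(r^e_t)^2\le K/N. \tag{9}$$
*Moreover, $E\|X-\hat X\|_*^2\le KT/N$.*

### B. Capacity to within a constant

The idea of the converse is that a nearly optimal duty cycle nearly solves a finite-dimensional differential equation. It can therefore be described to accuracy $N^{-1/2}$ with a bounded number of nats per unit time. We give this description to the receiver.

Put
$$F(x)=\int_0^Tp^x_t\iota(x_t)\,dt,\qquad F^*=\sup_{\mathcal U}F,\qquad \Delta(x)=F^*-F(x).$$
Extending $x$ periodically and using (6) gives $F^*\le T\Gamma+K$.

The costate $h^x_t=\int_t^T\Phi^x(t,s)\iota(x_s)\,ds$ satisfies $-\dot h^x=Q(x)h^x+\iota(x)$ and $h^x_T=0$. By (6), the differences between its entries are bounded by $K$. Let $z^x_t=(p^x_t,h^x_t)$, with $h^x_t$ taken modulo $\mathbf 1$. This vector stays in a fixed compact convex set $\mathcal Z$, on which all entries of $p$ are at least $\epsilon_0$. It solves $\dot z=\mathcal V(z,x_t)$ for a Lipschitz vector field $\mathcal V$.

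For $z=(p,f)\in\mathcal Z$, let $\mathcal H(z,s)=p\,\iota(s)+s\,pBf$. Since $\partial_s^2\mathcal H\le-1/K$, the maximizer $\alpha(z)$ of $\mathcal H(z,\cdot)$ over $[0,1]$ is Lipschitz in $z$.

**Lemma 4.** *For $x,y\in\mathcal U$,*
$$\|x-y\|_2^2\le K\big(\Delta(x)+\Delta(y)+\|x-y\|_*^2\big), \tag{10}$$
$$\|x-\alpha(z^x)\|_2^2\le K\Delta(x). \tag{11}$$

*Proof.* Integrating the derivative of $p^y_th^x_t$ gives
$$F(y)-F(x)=\int_0^Tp^y_t\big[\iota(y_t)-\iota(x_t)+(y_t-x_t)Bh^x_t\big]dt.$$
The bracket is bounded by $K|y_t-x_t|$. Replacing $p^y$ with $p^x$ and using (7),
$$\Big|F(y)-F(x)-\int_0^T[\mathcal H(z^x_t,y_t)-\mathcal H(z^x_t,x_t)]\,dt\Big|\le K\|y-x\|_*\|y-x\|_2. \tag{12}$$
Apply this twice with base point $(x+y)/2$. Strong concavity of $\mathcal H$ gives
$$-\Delta(x)-\Delta(y)\le F(x)+F(y)-2F\big(\tfrac{x+y}2\big)\le-\|x-y\|_2^2/K+K\|x-y\|_*\|x-y\|_2,$$
which implies (10).

For (11), put $y=x+\epsilon(\alpha(z^x)-x)$ in (12). By concavity,
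$$\Delta(x)\ge F(y)-F(x)\ge(\epsilon/K-K\epsilon^2)\,\|\alpha(z^x)-x\|_2^2 .$$
Now take $\epsilon$ to be a small constant. ∎

*Proof of Theorem 1.* By (6) and (7), continuous inputs give the same supremum $\Gamma$ as measurable ones. Lemma 1, applied to a deterministic continuous periodic $x$, then gives $C_N\ge N\Gamma$.

By (2), any input satisfies
$$I(W;Y^T\mid S)\le NE\,F(\hat X)+\sqrt N\,E\int_0^T\eta_t\,\iota(\hat X_t)\,dt. \tag{13}$$
With $S$ constant, Lemma 3 gives $C_N^{\rm fb}\le N\Gamma+K\sqrt N$.

Now suppose there is no feedback. We may take $T$ to be an integer.

*Construction of $S$.* From a countable $L^2$-dense subset of $\mathcal U$, let $\check X$ be the first element that comes within $T/N$ of the infimum of $\Delta(x)+\|x-X\|_*^2$. It is a function of $W$. Write $z_t=z_t^{\check X}$, and let $S_n$ be $z_n$ rounded to a cubic lattice of spacing $N^{-1/2}$. Put $S=(S_0,\dots,S_{T-1})$. This choice fixes $\hat X$. Put
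$$d=(N/T)\,E\Delta(\hat X).$$
Comparing $\check X$ with the competitor $\hat X$, and using Lemma 3,
$$E\big[\Delta(\check X)+\|\check X-X\|_*^2\big]\le(d+K)T/N. \tag{14}$$

*Entropy of $S$.* Extend $\alpha$ and $\mathcal V$ to all $z$ by projecting onto $\mathcal Z$. Let $\Psi_s$ be the flow of $\dot z=\mathcal V(z,\alpha(z))$, and put $\epsilon_n^2=\int_n^{n+1}|\check X_t-\alpha(z_t)|^2dt$. Gronwall's inequality gives
$$|z_{n+s}-\Psi_s(S_n)|\le K(N^{-1/2}+\epsilon_n),\qquad0\le s\le1. \tag{15}$$
By (11) and (14), $\sum_nNE\epsilon_n^2\le K(1+d)T$.

Given $S_n$, the point $S_{n+1}$ lies within $K(1+\sqrt N\epsilon_n)$ lattice spacings of a known point. In fixed dimension, an integer vector at mean square distance $\sigma^2$ from a known point has entropy at most $K\ln(2+\sigma^2)$. By the chain rule and Jensen's inequality,
$$H(S)\le K\ln(2N)+KT\ln(2+d). \tag{16}$$

*The fluctuation term.* Define $X^S_{n+s}=\alpha(\Psi_s(S_n))$ for $0\le s<1$. Inequality (15) bounds the distance from $X^S$ to $\check X$. Inequalities (10) and (14), with Lemma 3, bound the distance from $\check X$ to $\hat X$. Together they give
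$$E\|\hat X-X^S\|_2^2\le K(1+d)T/N.$$
Let $h^S$ be the costate of $X^S$. It is a function of $S$, so $\int dM_t\,h^S_t$ has mean zero. Also $E[\eta_0h^S_0]=0$ and $h^S_T=0$. Integrating $d(\eta_th^S_t)$ with (8) therefore gives
$$E\int_0^T\eta_t\iota(\hat X_t)\,dt=E\int_0^T\eta_t\big[\iota(\hat X_t)-\iota(X^S_t)+(\hat X_t-X^S_t)Bh^S_t\big]dt.$$
By Cauchy–Schwarz, this is at most $KT\sqrt{(1+d)/N}$.

Finally, $I(W;Y^T)\le H(S)+I(W;Y^T\mid S)$ and $NE\,F(\hat X)=NF^*-Td$. So (13) and (16) give
$$I(W;Y^T)\le N(T\Gamma+K)+K\ln(2N)+T\big[K\ln(2+d)+K\sqrt{1+d}-d\big].$$
The bracket is bounded above for $d\ge0$. Divide by $T$ and let $T\to\infty$. ∎

### C. Reduction to a quadratic problem

In Subsections C–E we assume $\theta<1$. For each $N$, choose $T=T_N\ge N^2$ so that $T^{-1}\sup I(W;Y^T)$ is within $1/N$ of the capacity under discussion. All $o(1)$ terms refer to $N\to\infty$.

We regard a process as a random variable under $P\otimes dt/T$, with inner product $\langle f,f'\rangle=T^{-1}E\int_0^Tf_tf'_t\,dt$ and norm $\|f\|$. We call a sequence of processes, indexed by $N$,

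- *regular* if its squares are uniformly integrable;
- *sparse* if it is bounded in norm and tends to zero in $L^1$;
- *null* if its norm tends to zero.

A sequence is regular exactly when it can be approximated in norm, uniformly in $N$, by uniformly bounded sequences. It follows that each class is closed under sums, fixed delays, and convolution with a fixed integrable function. It also follows that the product of a regular and a sparse sequence tends to zero in $L^1$. In particular, a sequence that is both regular and sparse is null.

Along a subsequence, every norm-bounded sequence $f$ splits into a regular part $f1_{\{|f|\le t_N\}}$ and a sparse remainder (cf. [17]). To see this, pass to a subsequence on which $\|f1_{\{|f|\le n\}}\|^2$ has a limit $c_n$ for each integer $n$. Then let $t_N\to\infty$ so slowly that $\|f1_{\{|f|\le t_N\}}\|^2\to\sup_nc_n$.

A *kernel* is an integrable function of bounded variation on $[0,\infty)$. If $f$ is a kernel, the Burkholder–Davis–Gundy inequality bounds the fourth moments of $f*dL^e$ and $f*d\bar L^e$, because $A^e$ has intensity at most $KN$. Both processes are therefore regular.

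Take $S$ constant, and put
$$u=\sqrt N(\hat X-m),\qquad \mathcal J=\frac NT\,E\int_0^TY_tG(\hat X_t)\,dt.$$
Since $E\int_0^TY_tQ(\hat X_t)h\,dt=E(Y_T-Y_0)h$ is bounded, (3) gives
$$\frac NT\,E\int_0^TY_t\iota(\hat X_t)\,dt=NC_{\rm iid}+\mathcal J+o(1). \tag{17}$$
By (2), it suffices in the converses to bound $\mathcal J$ from above. We may assume $\mathcal J\ge-1$, and we may pass to subsequences.

**Lemma 5.** *With or without feedback, if $\mathcal J\ge-1$ then $\|u\|\le K$. If $u$ is norm-bounded and is split as above into a regular part $v$ and a sparse part $w$, put*
$$dZ^e=\beta_ev\,dt+dL^e,\qquad d\zeta=\zeta Q\,dt+\sum_e\nabla_e\,dZ^e,\qquad\zeta_0=0.$$
*Then*
$$\mathcal J\le\langle v,\zeta\psi\rangle-\frac\kappa2\|v\|^2+o(1), \tag{18}$$
*with equality if $w=0$. Also, the quadratic variations satisfy $E[L^e]_T/T\to J_e$.*

*Proof.* The definition of $\theta$, periodic extension and Lemma 2 give, for every $x\in\mathcal U$,
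$$\int_0^Tp^x_tG(x_t)\,dt\le-(1-\theta)\int_0^Tp^x_tD(x_t)\,dt+K\le-\|x-m\|_2^2/K+K. \tag{19}$$
Since $|G(x)|\le K|x-m|$ and $\|\eta\|\le K$, we get $\mathcal J\le-\|u\|^2/K+K\|u\|+KN/T$. This proves the first claim.

Put $\rho=\sqrt N(Y-\nu)$. By (6) and (7), $\rho$ is norm-bounded, so $Y\to\nu$ in measure. This gives the last claim. Further,
$$d\rho=\rho Q\,dt+u\,YB\,dt+dM.$$
Here $uYB-v\nu B$ is sparse, and $M^e-L^e$ is null after convolution with any kernel. Hence $\rho-\zeta$ is sparse.

Let $x'=m+v/\sqrt N$ and $x''=m+w/\sqrt N$. As $v$ and $w$ have disjoint supports, $G(\hat X)=G(x')+G(x'')$. For the first part,
$$NYG(x')=v\,\rho\psi-NYD(x').$$
The difference $NYD(x')-\kappa v^2/2$ is dominated by $Kv^2$ and tends to zero in measure. So this part contributes the right side of (18).

For the second part, (7) shows that $\sqrt N|Y-p^{x''}|\le|\eta|+Ke^{-t/K}*|v|$, which is regular. Moreover,
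$$NYG(x'')\le Np^{x''}G(x'')+K|w|\,\sqrt N|Y-p^{x''}|.$$
The first term has average at most $KN/T$, by (19). The second is a product of a sparse and a regular sequence. So this part contributes at most $o(1)$. ∎

### D. The constant term without feedback

The next lemma captures the absence of feedback. To second order, the output behaves as a signal in uncorrelated white noise.

**Lemma 6.** *In the setting of Lemma 5, suppose there is no feedback, and fix $0<\delta<1$. Along a subsequence there is a process $a$ with the following property. For any kernels $f_e$, put $U=\sum_ef_e*dZ^e$ and $f=\sum_e\beta_ef_e$. Then*
$$\langle v,U\rangle=\langle a,f*a\rangle+O(\delta^{1/4})+o(1), \tag{20}$$
$$\|U\|^2\le\|f*a\|^2+\sum_eJ_e\int_0^\infty f_e^2\,dt+O(\delta^{1/4})+o(1). \tag{21}$$
*The implied constants do not depend on $N$ or $\delta$.*

*Proof.* Let $\xi=\sqrt N(X-m)$ and $\varphi=\delta^{-1}1_{[0,\delta]}$. By (9),
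$$\beta_e\,\varphi*\xi+\varphi*d\bar L^e=\beta_e\,\varphi*u+\varphi*dL^e-\varphi*r^e. \tag{22}$$
Without feedback $\xi$ is a function of $W$, so the two terms on the left are orthogonal. Since $q_e$ is affine, $L^e$ and $\bar L^e$ have the same expected quadratic variation. Hence
$$\|\varphi*d\bar L^e\|=\|\varphi*dL^e\|\le K\delta^{-1/2}.$$
Take squared norms in (22) for a sensitive edge. The squares of these two equal norms cancel, leaving
$$\|\varphi*\xi\|^2=O(\delta^{-1/2}). \tag{23}$$

Let $a$ be the regular part of $\varphi*\xi$. It is again a function of $W$. The process $\varphi*dZ^e-\beta_ea-\varphi*d\bar L^e$ is regular, and by (22) it is sparse, so it is null. Therefore
$$\varphi*U=f*a+\sum_ef_e*\varphi*d\bar L^e+\text{null}. \tag{24}$$
The martingale terms here are orthogonal to each other and to all functions of $W$.

A kernel differs from its delay by $s$ by $O(s)$ in $L^1$ and by $O(\sqrt s)$ in $L^2$. Thus
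$$\|U-U_{\cdot-s}\|=O(\sqrt s)\quad(0\le s\le1),\qquad\|U-\varphi*U\|=O(\sqrt\delta). \tag{25}$$
Equations (24) and (25) prove (21).

For (20), let $U'_t=U_{t-\delta}$. This is $\mathcal F_{t-\delta}$-measurable, and $u_s=E[\xi_s\mid\mathcal F_{s-}]$. So $\langle\varphi*u,U'\rangle=\langle\varphi*\xi,U'\rangle$. Since $U'$ is regular, we may discard the sparse parts:
$$\langle\varphi*v,U'\rangle=\langle a,U'\rangle+o(1).$$
By a shift of time and (25), the left side is $\langle v,U\rangle+O(\sqrt\delta)+o(1)$. The end interval lost in the shift is negligible by regularity. By (23) and (25), the right side is $\langle a,\varphi*U\rangle+O(\delta^{1/4})+o(1)$. Now use (24). ∎

**Lemma 7.** *Let $c_0$ be the constant term in (4). There is a kernel $\ell$ with*
$$|1-\tilde\ell(i\omega)|^2=1-\gamma_+(\omega),\qquad\frac12\int_0^\infty\ell^2\,dt=c_0 .$$

*Proof of (4), converse.* We apply Lemma 6 to two families of kernels. The choice $f_e(t)=\nabla_ee^{Qt}\psi$ produces the process $\zeta\psi$, and has $f=g$. The choice $f_e=b_e\ell/(\kappa q_e(m))$ produces a process $U$, and has $f=\ell$ and $\sum_eJ_ef_e^2=\ell^2/\kappa$.

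Since $\|v\|^2\ge2\langle v,U\rangle-\|U\|^2$, Lemmas 5–7 give
$$\mathcal J\le\langle a,(g-\kappa\ell)*a\rangle+\frac\kappa2\|\ell*a\|^2+c_0+O(\delta^{1/4})+o(1).$$
By Plancherel's theorem, the first two terms together are at most a quadratic form in $a$ with Fourier multiplier
$$\frac\kappa2\big(\gamma-2\,\mathrm{Re}\,\tilde\ell+|\tilde\ell|^2\big)=\frac\kappa2(\gamma-\gamma_+)\le0.$$
Letting $N\to\infty$ and then $\delta\to0$ gives $\limsup(C_N-NC_{\rm iid})\le c_0$.

*Proof of (4), achievability.* Fix $\Omega<\infty$. Let $c_n(t)$ range over the functions $\sqrt{2/T}\cos\omega t$ and $\sqrt{2/T}\sin\omega t$, where $\omega$ is a multiple of $2\pi/T$ with $0<\omega\le\Omega$ and $\gamma(\omega)>0$. There are $O(T)$ of them. Write $\omega_n$ for the frequency of $c_n$, and $\gamma_n=\gamma(\omega_n)$.

Let $S=(S_n)$ have independent centred Gaussian entries, with variances
$$s_n=\frac{\gamma_n}{\kappa(1-\gamma_n)}.$$
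The process $\xi=\sum_nS_nc_n$ has bounded variance, and its covariance at lag $\tau$ is $T^{-1}\sum_ns_n\cos\omega_n\tau$. Apply Lemma 1 to $x=m+\xi/\sqrt N$, clipped to $[0,1]$. Clipping changes $\sqrt N(x-m)$ by a null sequence.

By (7), $\sqrt N(p^x-\nu)\psi-g*\xi$ is null. So (3) gives
$$\begin{aligned}\frac NTE\int_0^TY_t\iota(x_t)\,dt&=NC_{\rm iid}+\langle\xi,g*\xi\rangle-\frac\kappa2\|\xi\|^2+o(1)\\&=NC_{\rm iid}-\frac1{2T}\sum_n\gamma_n+o(1).\end{aligned} \tag{26}$$

To bound $I(S;Y^T)$, form from the output the process
$$d\Xi_t=\frac1\kappa\sum_e\frac{b_e}{q_e(m)}\,\frac{dA^e_t-NY_t(j)q_e(m)\,dt}{\sqrt N}.$$
Since $Y\to\nu$ in measure, its drift given $S$ is $\xi+r$ with $r$ null. Its martingale part has a bounded variance rate, which tends to $1/\kappa$ in measure. Thus
$$\Xi_n:=\int_0^Tc_n\,d\Xi=S_n+\mu_n+r_n,\qquad E[\mu_n\mid S]=0 .$$
Here $E\mu_n^2=1/\kappa+o(1)$ uniformly in $n$, because $c_n^2\le2/T$. Also $\sum_nEr_n^2=o(T)$, by Bessel's inequality.

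Let $d_n=E(S_n-\gamma_n\Xi_n)^2$. Since $(1-\gamma_n)^2s_n+\gamma_n^2/\kappa=\gamma_n/\kappa$, the preceding estimates give $\sum_n(\kappa d_n/\gamma_n-1)=o(T)$. The Gaussian rate-distortion bound and $\ln y\le y-1$ now yield
$$I(S;Y^T)\ge\frac12\sum_n\ln\frac{s_n}{d_n}\ge\frac12\sum_n\ln\frac1{1-\gamma_n}-o(T).$$
Divide by $T$ and add (26). The excess over $NC_{\rm iid}$ is a Riemann sum for the term in (4), restricted to $|\omega|\le\Omega$. Let $N\to\infty$ and then $\Omega\to\infty$. ∎

### E. The constant term with feedback

*Proof of (5).* We have $R(s)R(-s)=1-[\tilde g(s)+\tilde g(-s)]/\kappa$ and $\tilde g(s)=\nu B(s-Q)^{-1}\psi$. Hence
$$R(s)+\nu B(s-Q)^{-1}\chi=\frac{1-\tilde g(-s)/\kappa}{R(-s)}+\frac1\kappa\,\nu B(s-Q)^{-1}\big[R(-Q)^{-1}-R(-s)^{-1}\big]\psi.$$
The left side has no poles in $\mathrm{Re}\,s\ge0$. The right side has none in $\mathrm{Re}\,s\le0$, since its last term is a divided difference of a function analytic there. Both sides therefore equal their value at infinity, which is $1$. That is,
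$$\tilde\ell_0(s)=1-R(s),\qquad\text{where }\ell_0(t)=\nu Be^{Qt}\chi. \tag{27}$$

On row vectors with $z\mathbf 1=0$, define the quadratic form
$$V(z)=\frac\kappa2\int_0^\infty(ze^{Qt}\chi)^2dt.$$
Its derivative at $z$ in the direction $zQ$ is $-\kappa(z\chi)^2/2$. By (27), its derivative in the direction $\nu B$ is
$$\kappa\int_0^\infty\ell_0(t)\,ze^{Qt}\chi\,dt=\kappa z\big(I-R(-Q)\big)\chi=\kappa z\chi-z\psi.$$
Itô's formula for the process $\zeta$ of Lemma 5 now gives
$$\langle v,\zeta\psi\rangle-\frac\kappa2\|v\|^2=\sum_eJ_eV(\nabla_e)-\frac\kappa2\|v-\zeta\chi\|^2-\frac{EV(\zeta_T)}T+o(1). \tag{28}$$
For $f_t=e^{Qt}\chi$ we have $\frac d{dt}\sum_j\nu_jf_t(j)^2=-\sum_eJ_e(\nabla_ef_t)^2$. Also $f_t\to0$, because $\nu\chi=\nu\psi/(\kappa R(0))=0$. Therefore
$$\sum_eJ_eV(\nabla_e)=\frac\kappa2\sum_j\nu_j\chi_j^2. \tag{29}$$
Since $V\ge0$, equations (18), (28) and (29) prove the converse.

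For achievability, restrict $Q$ and $Q+\chi\nu B$ to row vectors with zero sum. There (27) gives
$$\det(s-Q-\chi\nu B)=R(s)\det(s-Q),$$
so $Q+\chi\nu B$ is stable. Let the transmitter compute
$$d\zeta^\circ=\zeta^\circ(Q+\chi\nu B)\,dt+\sum_e\nabla_e\,dL^e,\qquad\zeta^\circ_0=0,$$
and use $x_t=m+\zeta^\circ_{t-}\chi/\sqrt N$, clipped to $[0,1]$. Here $L^e$ is formed with $\hat X=x$. Between transitions this is a Lipschitz differential equation, so $x$ is well defined.

By stability, $\zeta^\circ$ has bounded fourth moments. Hence $u$ is regular and $u-\zeta^\circ\chi$ is null. Take $v=u$ and $w=0$. Then $\zeta-\zeta^\circ$ and $v-\zeta\chi$ are null, and $EV(\zeta_T)$ is bounded. By the equality case of (18) and by (28), $\mathcal J$ tends to the value (29). Lemma 1 and (17) finish the proof of (5), and with it the proof of Theorem 2. ∎

### F. Consequences and examples

**Corollary 1.** *If $\psi=0$, then $C_N^{\rm fb}=C_N=NC_{\rm iid}$ for every $N$. If $\psi\ne0$, $\theta<1$, and all $b_e\ge0$, then $C_N^{\rm fb}-C_N$ tends to a strictly positive limit.*

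*Proof.* If $\psi=0$ then $G\le0$, and (2) and (3) give $C_N^{\rm fb}\le NC_{\rm iid}$. Theorem 1 gives $C_N\ge NC_{\rm iid}$.

In the second case, Cauchy–Schwarz gives $\ell_0(t)^2\le\kappa\sum_eJ_e(\nabla_ee^{Qt}\chi)^2$. Equality at $t=0$ would require $\nabla_e\chi=s\,b_e/q_e(m)$ for some $s$ and all $e$. Summing around a cycle through a sensitive edge forces $s=0$. Then $\chi$ is constant, so $\chi=0$ and $\psi=0$, a contradiction. Hence the constant (29) is strictly larger than
$$\frac12\int_0^\infty\ell_0^2\,dt=\frac1{4\pi}\int|1-R(i\omega)|^2d\omega=\frac1{4\pi}\int\Big[\ln\frac1{1-\gamma}-\gamma\Big]d\omega\ge c_0.$$
The second equality holds because $\ln R+1-R$ is analytic and $O(|s|^{-2})$ in the right half-plane, so its integral along the imaginary axis vanishes. ∎

If all sensitive edges leave one state, then $\psi$ vanishes off that state, and $\nu\psi=0$ gives $\psi=0$. This recovers, in continuous time, the conclusions of [1], [5], [6].

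*Weak signals.* Every receptor has $\theta<1$ when its two input levels are close enough. Indeed, replace $B$ by $\epsilon B$. Then $\iota$, $\iota'$ and $\psi$ are $O(\epsilon^2)$. By (7), the numerator in $\theta$ is at most $K\epsilon^3\,\mathrm{av}[(x-m)^2]$. The denominator is at least $\epsilon^2\,\mathrm{av}[(x-m)^2]/K$. So $\theta=O(\epsilon)$.

*Two unequal binding sites.* By (3), the second derivative of $\nu(x)\iota(x)$ at $m$ is $-\kappa(1-\gamma(0))$. Consider a protein with two independent sites, with off-rates $k_1,k_2$ and dissociation constants $d_1\ne d_2$. Use the concentration $c$ as the input variable. Then $\nu\iota=k(c)f(c)$, where
$$k(c)=\frac{k_1}{c+d_1}+\frac{k_2}{c+d_2},\qquad f''(c)=-\frac1c .$$
At the optimum, $\kappa=k/c$ and $(kf)'=0$. Hence $\kappa\gamma(0)=f\,(k''-2k'^2/k)$, which is positive by Cauchy–Schwarz. For weak signals and large $N$, therefore,
$$NC_{\rm iid}<C_N<C_N^{\rm fb},$$
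and both gaps tend to positive constants, given by Theorem 2.

*Pulsed signals.* Finally, $\Gamma/C_{\rm iid}$ can be arbitrarily large. Let the intensity be $c=\epsilon+(1-\epsilon)x$, and take four states with rates
$$q_{12}=c,\qquad q_{23}=q_{31}=1,\qquad q_{34}=c,\qquad q_{41}=\epsilon .$$
State 4 is a long-lived desensitized state. Put $\tau=\ln(1/\epsilon)$.

In steady state, $\nu_3\le\nu_1$ and $\nu_4\ge c^2\nu_1/(2\epsilon)$. Also $\iota_1=\iota_3\le c\tau$. So
$$C_{\rm iid}\le\max_c\,4c\tau\min(1,\epsilon/c^2)\le4\tau\sqrt\epsilon .$$

Now let $x=1/2$ for a time $s=\epsilon^{1/3}$ in each period of length $\tau$, and $x=0$ otherwise. From $\dot p_2\le c-p_2$ and $\dot p_3\le p_2-p_3$, we get $p_2,p_3=O(s)$ at all times, and $p_3=O(s^2)$ during a pulse. Over one period, $\epsilon\int p_4=\int cp_3=O(\epsilon)$, so $\mathrm{av}[p_4]=O(1/\tau)$. Since $\dot p_4\ge-\epsilon p_4$, the same bound holds for $\max p_4$. Hence $p_1\to1$ uniformly as $\epsilon\to0$, and
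$$\Gamma\ge\big(\tfrac12\ln2-o(1)\big)\,\epsilon^{1/3}/\tau .$$
Thus $\Gamma/C_{\rm iid}\to\infty$: for these receptors, fast iid signalling attains a vanishing fraction of capacity.

## Appendix

*Proof of Lemma 1.* Let $W=(S,U_0,U_1,\dots)$, where the $U_n$ are independent and uniform on $[0,1]$. Put $X_t=1\{U_n\le x_{n\delta}\}$ for $n\delta<t\le(n+1)\delta$. A transition occurs in $(n\delta,t)$ with probability $O(\delta)$. If none occurs, Bayes' rule gives $\hat X_t=x_{n\delta}+O(\delta)$.

Let $P^\delta$ be the resulting law of $(S,Y^T)$, and let $P$ be its law under $x$. The densities $dP^\delta/dP$ are bounded in $L^2(P)$, because ratios of rates are bounded and the number of transitions is dominated by a Poisson variable. Left-continuity of $x$ therefore gives $E^\delta\|\hat X-x\|_2^2\to0$ as $\delta\to0$.

The relative entropy of $P^\delta$ with respect to $P$ is at most $KN$ times this quantity. So $P^\delta\to P$ in total variation. Write
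$$I(W;Y^T)=I(S;Y^T)+I(W;Y^T\mid S).$$
The first term is lower semicontinuous under this convergence. The second converges to $NE\int_0^TY_t\iota(x_t)\,dt$, by the equality case of (2). ∎

*Proof of Lemma 2.* The graph is strongly connected, and the rates are bounded above and below. So all entries of $\Phi^x(s,s+1)$ exceed a positive constant, uniformly in $x$ and $s$. This gives (6), and the lower bound on $p^x_t$ for $t\ge1$. For $t\le1$, use $p^x_t(j)\ge\nu_je^{-K}$.

The identity in (7) is variation of constants. For the inequality, let $f=e^{-t}*(x-y)$, so that $x-y=\dot f+f$. Integration by parts gives
$$p^x_t-p^y_t=f_t\,p^x_tB+\int_0^tf_s\,(1-\partial_s)\big[p^x_sB\Phi^y(s,t)\big]ds.$$
By (6), the factor multiplying $f_s$ has norm at most $Ke^{-(t-s)/K}$. Young's inequality completes the proof. ∎

*Proof of Lemma 3.* Write $\Phi=\Phi^{\hat X}$. Solving (8) path by path,
$$\eta_t=\eta_0\Phi(0,t)+\int_0^tdM_s\,\Phi(s,t).$$
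By integration by parts and (6), the interval $[n,n+1]\cap[0,t]$ contributes at most $Ke^{-(t-n)/K}\sup_s|M_s-M_n|$, with the supremum over that interval. On a unit interval, the quadratic variation of $M$ is $2/N$ times the number of transitions, which is dominated by a Poisson variable of mean $KN$. The Burkholder–Davis–Gundy inequality thus bounds the fourth moment of each supremum. Also $E|\eta_0|^4\le K$, as $NY_0$ is multinomial. Minkowski's inequality gives $E|\eta_t|^4\le K$.

In (9), we have $|r^e_t|\le K\sqrt N$, and $r^e_t=0$ unless $Y_t(j)<\epsilon_0/2$. That event requires $|\eta_t|\ge\epsilon_0\sqrt N/2$, so it has probability at most $K/N^2$. This gives $E(r^e_t)^2\le K/N$.

For the last claim, convolve (9), for a sensitive edge, with $e^{-t}$. Both martingale terms then have bounded second moments. ∎

*Proof of Lemma 7.* The function $\Lambda=-\ln(1-\gamma_+)$ is even, Lipschitz and $O(\omega^{-2})$, and its derivative is $O(|\omega|^{-3})$. Let $\lambda$ be its inverse Fourier transform. By Plancherel's theorem, $(1+|t|)\lambda$ and $(1+|t|)\lambda'$ are in $L^2$. So the restriction $\lambda_0$ of $\lambda$ to $[0,\infty)$ is a kernel, and $2\,\mathrm{Re}\,\tilde\lambda_0(i\omega)=\Lambda(\omega)$. Put
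$$\ell=\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}\,\lambda_0^{*n}.$$
The series converges in $L^1$ and in variation, so $\ell$ is a kernel. Since $1-\tilde\ell=\exp(-\tilde\lambda_0)$, we have $|1-\tilde\ell(i\omega)|^2=1-\gamma_+(\omega)$.

The Fourier transform of $\ell-\lambda_0$ is $O(|\tilde\lambda_0|^2)$, hence integrable. Since $\ell-\lambda_0$ vanishes for $t<0$, Fourier inversion at $t=0$ gives $\int(\tilde\ell-\tilde\lambda_0)(i\omega)\,d\omega=0$. Therefore
$$2\pi\int_0^\infty\ell^2\,dt=\int\big(|1-\tilde\ell|^2-1+2\,\mathrm{Re}\,\tilde\ell\big)\,d\omega=\int(\Lambda-\gamma_+)\,d\omega=4\pi c_0.\qquad∎$$
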